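# On the Polarization of Jointly Trained Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained attention heads often place nearly all their weight on one token, even when a diffuse pattern could produce the same output. Varre, Rofin and Flammarion (2026) proved that gradient flow has this effect in the value–softmax model when the back-propagated gradient keeps a fixed direction, and left the general case open. We settle the question for the cross-entropy loss of any finite dataset with affine logits. The result holds for a multi-head layer on a fixed context with linearly independent tokens and keys. If the loss has a minimizer, no attention weight vanishes. If it has none, every head becomes one-hot from almost every initialization. In the value–softmax model with $n$ tokens and output $\beta$, each losing weight is asymptotic to $2/(n\|\beta\|^2)$, whatever the data. The proof builds on the classifier-independent relation between scores and embedding norms found by Lu, Mao and Nayak (2021).

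## 1 Introduction

Softmax attention (Bahdanau et al., 2015) is the means by which transformers (Vaswani et al., 2017) combine information across tokens. After training, many heads concentrate on a single token. Attention sinks (Xiao et al., 2024) are the best-known example.

Why training produces such patterns is only partly understood. When the values are trainable, a head can produce a given output with any attention pattern, so the loss expresses no preference. Varre et al. (2026) isolated this question in the *value–softmax model*, where a trainable matrix multiplies the softmax of a trainable vector. They proved convergence to a one-hot pattern for the logistic loss of a single sample. In that case the gradient reaching the head always points in one direction, and the tokens keep their initial order. They identify this alignment as a key limitation, and their experiments suggest that polarization survives without it. With several samples or classes, the gradient generally rotates and the order can change.

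This paper removes the alignment assumption. For any finite dataset, we prove that attention polarizes from almost every initialization exactly when the cross-entropy loss has no minimizer. The data may be multi-class, softly labelled, or only partly separable. The layer may have several heads and non-orthogonal tokens. We also find the limiting direction of the values and, for tokens of equal norm, the limiting direction of the query and the rate of polarization.

Our starting point is an observation of Lu et al. (2021): the score and the embedding of a word receive the same gradient, so it can be eliminated between their equations of motion. The resulting identity is unaffected by rotation of the gradient. We apply its quadratic part to the *difference of two trajectories*, and show that ties between tokens persist only on a null set. The proofs are collected in the appendices.

## 2 Related Works

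Lu et al. (2021) study a topic classification task and treat the non-topic words as constant. They relate the score of a topic word to the norm of its embedding, independently of the classifier. Vashisht and Ramaswamy (2026) reduce joint training to two scalar equations under symmetry and orthogonality assumptions. In both works the data determine which tokens deserve attention. In our problem, every token can do the job alone.

Varre et al. (2026) is the closest work. Besides the theorem described above, it shows that polarization is incomplete for a square loss, and reports experiments in which sigmoid gates do not polarize. Xu et al. (2026) extend the square-loss result to every initialization and to losses with Polyak–Łojasiewicz bounds. Theorem 1(a) below uses the same argument and is included to complete the dichotomy.

Another line of research connects attention with margin maximization. Tarzanagh et al. (2023) analyze gradient descent with a fixed prediction head, and treat joint training through the regularization path. Vasudeva et al. (2024) analyze joint training by normalized gradient descent on a Gaussian data model. These works allow many input sequences, whereas we keep one context and allow arbitrary downstream data.

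We borrow the splitting of a dataset into separable and non-separable parts from Ji and Telgarsky (2019); see Thrampoulidis (2024) for next-token prediction. Our monotone quantity is a variant of the normalized margin of Lyu and Li (2020), written in the style of Weiss (1999). Invariant cones are standard in stable manifold theory (Shub, 1987), and the cross term in our cone follows the hypocoercivity method (Villani, 2009). The usual saddle-avoidance theorem (Lee et al., 2016) does not apply directly, because our trajectories diverge.

## 3 Problem Setup

**Learning Task** The attention output $\beta\in\mathbb R^d$ is evaluated on finitely many samples with weights $\mu_m>0$. The logits of each sample are fixed affine functions of $\beta$. Let the disjoint sets $\mathcal I_m$ index the wrong labels of the samples, and let $\langle z_k,\beta\rangle-b_k$ be the gap between the correct logit and wrong logit $k$. The cross-entropy loss is

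$$\ell(\beta)=\sum_m\mu_m\log\Big(1+\sum_{k\in\mathcal I_m}e^{\,b_k-\langle z_k,\beta\rangle}\Big).\tag{1}$$

We assume nothing about $z_k$ and $b_k$. Soft labels are represented by repeating a sample with different labels.

**Attention Model** There are $n$ tokens, partitioned into $H$ heads of at least two tokens each. We write $i\sim j$ for tokens in the same head. Token $i$ has a fixed embedding $x_i$ and a fixed key $\kappa_i$. The matrices $X=[x_1,\dots,x_n]$ and $K=[\kappa_1,\dots,\kappa_n]$ have linearly independent columns.

The parameters $\theta=(W,q)$ are a value matrix and a query. They define

$$v_i=Wx_i,\quad s_i=\langle\kappa_i,q\rangle,\quad p_i=\frac{e^{s_i}}{\sum_{j\sim i}e^{s_j}},\quad \bar x=Xp,\quad \beta=W\bar x.$$

An ordinary multi-head layer is obtained by giving each head its own copy of the context in its own block of coordinates. The value–softmax model is the case $H=1$ and $X=K=I$. All norms are Euclidean or Frobenius.

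**Problem Statement** We train both parameters by gradient flow, $\dot\theta=-\nabla_\theta\,\ell(\beta(\theta))$. A trajectory *polarizes* if the weights of every head converge to a one-hot vector. We ask which datasets and initializations lead to polarization, and how fast it occurs.

## 4 Theoretical Analysis

Put $g=-\nabla\ell(\beta)$, and let $Y$ have columns $y_i=p_i\big(v_i-\sum_{j\sim i}p_jv_j\big)$. The flow is

$$\dot W=g\bar x^\top,\qquad \dot q=KY^\top g.\tag{2}$$

We first eliminate $g$, following Lu et al. (2021).

**Lemma 1.** *In the value–softmax model, $\dot s_i=\langle v_i-\beta,\dot v_i\rangle$ for any continuous signal $g(t)$. If $n=2$, then*

$$\|v_1-v_2\|^2-2\cosh(s_1-s_2)\quad\text{is constant.}\tag{3}$$

Near a tie, Eq (3) is the squared value gap minus the squared score gap, up to a constant and higher-order terms. We have no exact invariant of this kind for more tokens. However, the same cancellation occurs for the difference of two nearby trajectories. To leading order it leaves a single term, whose sign is fixed by the convexity of $\ell$.

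To use this, we need the possible limits of the flow. Let $\mathcal I^+$ consist of those $k$ for which some vector $a$ satisfies $\langle z_k,a\rangle>0$ and $\langle z_l,a\rangle\ge0$ for all $l$. Let $\mathcal I^0$ contain the remaining indices. The loss has a minimizer exactly when $\mathcal I^+$ is empty (Appendix C). Otherwise, define

$$\hat\beta=\arg\min\big\{\|a\|:\ \langle z_k,a\rangle\ge1\text{ on }\mathcal I^+,\ \ \langle z_k,a\rangle=0\text{ on }\mathcal I^0\big\}.\tag{4}$$

**Theorem 1.** *The following holds for every initialization.*

*(a) If $\ell$ has a minimizer, then $\theta(t)$ converges, and every attention weight has a positive limit.*

*(b) If $\ell$ has no minimizer, then the loss tends to its infimum and $p(t)$ has a limit $p^*$. With $x^*=Xp^*$,*

$$\frac{W(t)}{\log t}\to\frac{\hat\beta\,x^{*\top}}{\|x^*\|^2},\qquad \frac{\beta(t)}{\log t}\to\hat\beta.\tag{5}$$

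*Moreover, $x^*\perp x_i-x_j$ whenever $i\sim j$ and $p_i^*,p_j^*>0$.*

In the value–softmax model, the last condition says that $p^*$ is uniform on its support. Theorem 1 therefore still allows ties. Our main result excludes them.

**Theorem 2.** *If $\ell$ has no minimizer, then the initializations whose trajectories fail to polarize form a set of Lebesgue measure zero.*

Once the winners are determined, eliminating the gradient again gives the rate. For a losing token $j$, let $i(j)$ be the winner of its head.

**Theorem 3.** *Consider a polarizing trajectory with $\langle x_{i(j)}-x_j,x^*\rangle>0$ for every losing token $j$. Then the total weight of the losing tokens is $\Theta(1/\log^2t)$, and*

$$\frac{q(t)}{\log\log t}\to2\hat q,\qquad \hat q=\arg\min\big\{\|a\|:\ \langle\kappa_{i(j)}-\kappa_j,a\rangle\ge1\text{ for all losing }j\big\}.$$

The hypothesis is automatic in an ordinary multi-head layer whose tokens have equal norm.

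**Corollary 1.** *On a polarizing trajectory of the value–softmax model, every losing token satisfies*

$$p_j(t)\,\|\beta(t)\|^2\to\frac2n.\tag{6}$$

In summary, the data decide whether the output must diverge. If it must, almost every trajectory polarizes, and the relation in Eq (6) depends on neither the data nor the initialization.

## 5 Case Studies

The examples in this section are analytical. We report no experiments.

**Soft labels.** Let $\beta\in\mathbb R^d$ itself be the logit vector, and let the target distribution have $r$ nonzero entries. If $r<d$, the loss has no minimizer, and Eq (4) gives $\|\hat\beta\|^2=r(d-r)/d$. For almost every initialization of the value–softmax model, the losing weights satisfy

$$p_j(t)\log^2t\to\frac{2d}{n\,r(d-r)}.$$

Thus one class of probability zero causes polarization, even if the limiting loss is positive. Label smoothing prevents polarization on every dataset, because each $z_k$ then appears together with $-z_k$.

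**Ties and changes of order.** If all values and all scores in the value–softmax model start equal, they stay equal. The null set in Theorem 2 therefore cannot be removed.

The initial order also need not persist. Take $n=2$, equal initial scores, and $g(0)$ not parallel to $\hat\beta$. Choose $v_1-v_2\perp\hat\beta$ with $\langle v_1-v_2,g(0)\rangle<0$. Since $\langle g,\hat\beta\rangle>0$, Eq (7) below shows that $\langle v_1-v_2,\hat\beta\rangle$ becomes negative. By continuity, it also does so from a slightly positive initial value.

**Sigmoid gates.** Without normalization across tokens, the conclusion is reversed. This proves the absence of polarization that Varre et al. (2026) observed with the logistic loss.

**Proposition 1.** *Let $\beta=\sum_i\sigma(s_i)v_i$, where $\sigma$ is the sigmoid, and train all $s_i$ and $v_i$ by gradient flow. If $\ell$ has no minimizer, then $\sigma(s_i)\to1$ for every $i$ and every initialization.*

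## 6 Conclusion

For cross-entropy training, polarization does not require an aligned gradient. It occurs from almost every initialization precisely when the loss has no minimizer. The relation between scores and values accounts for both the instability of ties and the rate at which losing tokens are dropped.

Our results concern gradient flow, a fixed context and fixed affine logits. Theorem 2 covers every random initialization with a density, however small its scale. It makes no claim about a prescribed null set such as $q(0)=0$. That case, input-dependent contexts and trainable downstream networks remain open.

## References

- D. Bahdanau, K. Cho and Y. Bengio. Neural machine translation by jointly learning to align and translate. ICLR, 2015.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. COLT, 2019.
- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
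- H. Lu, Y. Mao and A. Nayak. On the dynamics of training attention models. ICLR, 2021. arXiv:2011.10036.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- D. A. Tarzanagh, Y. Li, X. Zhang and S. Oymak. Max-margin token selection in attention mechanism. NeurIPS, 2023.
- C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. NeurIPS, 2024.
- A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
- B. Vasudeva, P. Deora and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
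- C. Villani. Hypocoercivity. *Memoirs of the AMS*, 2009.
- G. S. Weiss. A homogeneity improvement approach to the obstacle problem. *Inventiones Mathematicae*, 1999.
- G. Xiao, Y. Tian, B. Chen, S. Han and M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.
- S. Xu, M. Deng and T. Zeng. Softmax routing dynamics in mixture-of-experts models: collapse and recovery. arXiv:2610.39442, 2026.

## A Proofs of the results in Section 4

**Proof of Lemma 1.** Here $\dot v_i=p_ig$ and $\dot s_i=p_i\langle v_i-\beta,g\rangle$, which gives the first claim. For $n=2$, put $u=v_1-v_2$ and $\delta=s_1-s_2$. Then

$$\dot u=\tanh(\delta/2)\,g,\qquad \dot\delta=\frac{\langle u,g\rangle}{2\cosh^2(\delta/2)}.\tag{7}$$

Hence $\frac{d}{dt}\|u\|^2=2\sinh(\delta)\,\dot\delta$. ∎

### Notation and preliminary estimates

The positive constants $c,C$ may change from line to line. Let $P$ be the orthogonal projector onto $N=\operatorname{span}\{z_k:k\in\mathcal I^0\}$. Let $\ell_0$ be Eq (1) with the terms in $\mathcal I^+$ deleted. Appendix C shows that $\ell_0$ has a unique minimizer $\beta^0$ in $N$, and that $\ell^*:=\inf\ell=\ell_0(\beta^0)$.

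Choose $o$ with $\langle x_i,o\rangle=1/H$ for all $i$. Then $\langle\bar x,o\rangle=1$, so $\|\bar x\|\ge c$. The translation $W\mapsto W-\beta^0o^\top$ only changes the offsets $b_k$, and affects none of our conclusions. We therefore assume $\beta^0=0$.

Let $Z_m$ be the argument of the $m$-th logarithm in Eq (1). Then

$$g=\sum_k\lambda_kz_k,\qquad \lambda_k=\mu_me^{\,b_k-\langle z_k,\beta\rangle}/Z_m\quad(k\in\mathcal I_m).$$

Each $\log\lambda_k$ is globally Lipschitz in $\beta$, and $g$ is bounded. By Eq (2), the flow exists for all real times, and its time-$t$ maps are diffeomorphisms.

Put $R=\ell-\ell^*$ and $\Lambda=\sum_{k\in\mathcal I^+}\lambda_k$. When $\mathcal I^+\ne\emptyset$, also put

$$F=-\log R,\quad h=g/R,\quad \pi=\Lambda/R,\quad \gamma=1/\|\hat\beta\|,\quad \mathbf e=\gamma\hat\beta,\quad h^*=\gamma\mathbf e.$$

**Lemma 2.** *Fix a sublevel set of $\ell$. If $\mathcal I^+=\emptyset$, then $R\asymp\|g\|^2$ on this set. Otherwise, the following hold on it:*

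1. *$0\le R-\Lambda\le C\|g\|^2$ and $R\le C\|g\|$.*
2. *$\langle\beta,h\rangle=\pi F+O(1)$ and $\langle\beta,h^*\rangle\ge F-C$.*
3. *$\langle h,h^*\rangle=\sum_{k\in\mathcal I^+}(\lambda_k/R)\langle z_k,h^*\rangle\in[\pi\gamma^2,C]$.*
4. *$\nabla^2\ell\succeq cP$, and $a^\top\nabla^2\ell\,a\le C\Lambda\|a\|^2$ for $a\perp N$.*

The proof is in Appendix C. We also use an exact formula. For $\xi=(\Delta W,\Delta q)$,

$$\beta(\theta+\xi)-\beta(\theta)=\sum_{\text{heads}}\frac{\sum_ie^{\langle\kappa_i,\Delta q\rangle}(y_i+p_i\Delta Wx_i)}{\sum_ie^{\langle\kappa_i,\Delta q\rangle}p_i},\tag{8}$$

where the inner sums run over one head. Thus a bound on $Y$ at $\theta$ bounds the first three derivatives of $\beta$ on the unit ball around $\theta$.

### Proof of Theorem 1

For (a), we have $\dot R\le-c\|g\|^2\le-cR$. Hence $\|g\|\asymp\sqrt R$ is integrable. By Eq (2), $W$ converges, so $Y$ is bounded and $q$ converges.

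We prove (b) in five steps.

**Step 1: a new clock.** Lemma 2(1) gives $\dot R\le-cR^2$, so $F\to\infty$. Set $\tau=\int_0^tR\,dt$, and denote $d/d\tau$ by a prime. Then

$$W'=h\bar x^\top,\qquad q'=KY^\top h,\qquad F'=\|W'\|^2+\|q'\|^2\ge c\|h\|^2\ge c.\tag{9}$$

By Lemma 2(3), $(W^\top h^*)'$ is bounded. Lemma 2(2) then gives $F\le C(1+\tau)$. Therefore $\tau\to\infty$, and $F\asymp\tau$ for large $\tau$. Eq (9) and Cauchy–Schwarz give $\|W\|=O(\tau)$.

Lemma 2(1) also gives $0\le1-\pi\le Ce^{-F}F'$. Consequently,

$$\int_1^\infty\tau(1-\pi)\,d\tau<\infty.\tag{10}$$

**Step 2: convergence of $U=W/\tau$.** Put $\eta=\langle\beta,h\rangle-F$ and $\Psi=F/\tau-\|U\|^2/2$. Since $\langle W,W'\rangle=F+\eta$,

$$\Psi'=\frac{\|W'-U\|^2+\|q'\|^2}{\tau}+\frac{\eta}{\tau^2}.$$

Lemma 2(2) and Eq (10) give $\int_T^\infty|\eta|\tau^{-2}d\tau\le C/T$. Since $\Psi$ is bounded, it converges, and

$$\int_1^\infty\frac{\|W'-U\|^2+\|q'\|^2}{\tau}\,d\tau<\infty,\qquad \Psi(\tau)\le\Psi(\infty)+\frac C\tau.\tag{11}$$

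We have $U'=(W'-U)/\tau$, so the oscillation of $U$ on $[T,2T]$ tends to zero. By Eqs (10) and (11), every limit point of $U$ is therefore attained along times at which $W'-U\to0$, $q'\to0$ and $\pi\to1$. At those times $h=W'o$ is bounded.

Pass to a subsequence with $h\to\bar h$ and $p\to p^*$. Put $x^*=Xp^*$ and $\nu=\|x^*\|^2$. Then $U\to\bar hx^{*\top}$ and $\beta/\tau\to\nu\bar h$. Lemma 2(2) yields

$$F/\tau\to\nu\|\bar h\|^2\le\nu\langle\bar h,h^*\rangle,$$

so $\|\bar h\|\le\gamma$. Lemma 2(3) yields $\langle\bar h,h^*\rangle\ge\gamma^2$. Hence $\bar h=h^*$.

Define

$$c_i=\Big\langle\sum_{j\sim i}p_j^*x_j-x_i,\ x^*\Big\rangle.$$

Since $K$ is injective, $\langle y_i,h\rangle\to0$ along the subsequence. Dividing by $\tau$ gives $p_i^*c_i=0$.

Let $S$ be the support of $p^*$. We have shown that $x^*\perp x_i-x_j$ for $i\sim j$ in $S$. Thus $x^*$ is the point of least norm in the affine space of vectors $Xp$ with $p$ supported on $S$ and summing to one in each head. In particular, $S$ determines $p^*$.

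The limit set of the bounded curve $U$ is now both finite and connected, so it is one point. Since $\Psi$ converges, we obtain

$$W/\tau\to W^*:=h^*x^{*\top},\qquad F/\tau\to\nu\gamma^2=\|W^*\|^2.\tag{12}$$

**Step 3: square integrability.** We show that

$$G(\tau)=\int_1^\tau\big(\|W'-W^*\|^2+\|q'\|^2\big)$$

is bounded. We have $h-h^*=(W'-W^*)o$ and $h^*(\bar x-x^*)^\top=W'-W^*-(h-h^*)\bar x^\top$. Therefore

$$\|h-h^*\|+\|p-p^*\|\le C\|W'-W^*\|.\tag{13}$$

By Eq (12), $\beta=\tau\langle\bar x,x^*\rangle h^*+o(\tau)$. Lemma 2(2) then implies

$$\sum_jc_jp_j=\nu-\langle\bar x,x^*\rangle\le o(1).\tag{14}$$

It follows that $\lambda_k/R\le Ce^{F-\langle z_k,\beta\rangle}$ decays exponentially in $\tau$ whenever $\langle z_k,h^*\rangle>\gamma^2$. By Lemma 2(3) and Eq (10), the function $\zeta=|\langle h,h^*\rangle-\gamma^2|$ is integrable.

Put $E=F-\langle W,W^*\rangle$. Eq (9) gives $E'=G'-\omega$, where

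$$\omega=\|W^*\|^2-\langle W',W^*\rangle=\gamma^2\sum_jc_jp_j+O(\zeta).$$

The ratio $\langle y_j,h\rangle/(\tau p_j)$ is a polynomial in $(U,p,h)$, and equals $-c_j\gamma^2$ at $(W^*,p^*,h^*)$. Also $|\langle y_j,h\rangle|\le C\|q'\|$. By Eq (13), there is thus an $\varepsilon_0>0$ such that, for large $\tau$,

$$\|W'-W^*\|\le\varepsilon_0\quad\Longrightarrow\quad\sum_j|c_j|p_j\le\frac{C\|q'\|}{\tau}.\tag{15}$$

At such times, $\omega\le\frac14G'+C\tau^{-2}+C\zeta$. At all other large times, $G'\ge\varepsilon_0^2$, and Eq (14) gives the same bound. Hence $E\ge\frac34G-C$.

For the opposite bound, write

$$\Psi=\frac E\tau-\frac{\|W-\tau W^*\|^2}{2\tau^2}+\frac{\|W^*\|^2}2.$$

We have $\Psi(\infty)=\|W^*\|^2/2$, and Cauchy–Schwarz gives $\|W-\tau W^*\|\le C+\sqrt{\tau G}$. By Eq (11),

$$E\le\frac{\|W-\tau W^*\|^2}{2\tau}+C\le\frac58G+C.$$

Therefore $G$ is bounded. By Eq (13), the functions $h-h^*$, $p-p^*$ and $q'$ are square integrable. So is $p'$, and hence $p\to p^*$.

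Finally, $t=\int_0^\tau e^F$ gives $\log t\sim\nu\gamma^2\tau$, and Eq (5) follows. The last two steps supply further limits needed for Theorem 2.

**Step 4: control of $Y$.** Let $\Gamma=I-\mathbf e\mathbf e^\top$. For fixed $a\perp x^*$,

$$(\Gamma Wa)'=\Gamma(h-h^*)\langle\bar x-x^*,a\rangle.$$

The right side is integrable, so $\|\Gamma Wa\|\le C\|a\|$ for all $a\perp x^*$.

Write $x_i-\sum_{j\sim i}p_jx_j=a_i+\alpha_ix^*$ with $a_i\perp x^*$. Then $\nu\alpha_i=\sum_{j\sim i}c_jp_j-c_i$, so $p_i|\alpha_i|\le C\sum_j|c_j|p_j$.

Choose one time in each successive unit interval so that $G'\to0$ along the chosen times. There, Eq (15) gives $p_i\alpha_iWx^*=o(1)$, and hence $\Gamma y_i=O(p_i)+o(1)$. Since also $h\to h^*$ and $\langle y_i,h\rangle\to0$ there, we get $\langle y_i,\mathbf e\rangle\to0$.

To pass to all times, differentiate:

$$y_i'=\Big(s_i'-\sum_{j\sim i}p_js_j'\Big)y_i-p_i\sum_{j\sim i}s_j'y_j+p_i\Big\langle x_i-\sum_{j\sim i}p_jx_j,\bar x\Big\rangle h.$$

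The coefficient of $h$ vanishes at $p^*$. Thus

$$\|Y'\|\le C\|q'\|\|Y\|+C\|p-p^*\|\|h\|.\tag{16}$$

By Grönwall's inequality, $Y$ changes by $o(1)$ between consecutive chosen times. We conclude that

$$Y\text{ is bounded},\qquad Y^\top\mathbf e\to0,\qquad y_j\to0\quad(j\notin S).\tag{17}$$

**Step 5: convergence of $h$.** By Eqs (8) and (17), the second derivative of $\beta$ is bounded along the trajectory. Convexity of $\ell$ gives

$$\tfrac d{dt}\|\dot\theta\|^2=-2\dot\theta^\top\nabla_\theta^2(\ell\circ\beta)\,\dot\theta\le C\|g\|\|\dot\theta\|^2.$$

Since $F'=\|\dot\theta\|^2/R^2$, we obtain $F''\le C\|h\|F'+2(F')^2\le C(F')^2$. Equivalently, $(1/F')'\ge-C$.

Fix $a>0$. Because $G$ is bounded, each interval $[\tau-a,\tau]$ contains a time at which $F'=\nu\gamma^2+o(1)$. Hence $\liminf1/F'\ge1/(\nu\gamma^2)-Ca$. Letting $a\to0$ and using Eq (9), we find $\limsup\|h\|\le\gamma$. Lemma 2(1) and (3) now give

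$$\pi\to1,\qquad h\to h^*.\tag{18}$$

∎

### Proof of Theorem 2

There are finitely many possible limits $p^*$. Fix one that is not one-hot in some head, and let $S$ be its support. Let $A(p)=\partial p/\partial s$ be the softmax Jacobian, and put

$$B=\gamma XA(p^*)K^\top.$$

The range of $B$ is $\operatorname{span}\{x_i-x_j:i\sim j\text{ in }S\}$. It is nonzero and orthogonal to $x^*$. Let $\Pi$ be the orthogonal projector onto it, and let $B^+$ be the pseudoinverse of $B$.

**Step 1: reduction to a trapped set.** Fix an integer $L$ and a small $\varepsilon>0$, to be chosen depending on $L$. Let $\Omega_L$ be the closed set of points whose entire forward trajectory satisfies $R\le1$, $\|Y\|\le L$ and

$$\|h-h^*\|,\quad 1-\pi,\quad \|p-p^*\|,\quad \|Y^\top\mathbf e\|,\quad \max_{j\notin S}\|y_j\|,\quad \|\Pi W^\top\mathbf e\|\ \le\ \varepsilon.$$

For $i\sim j$ in $S$, we have $W(x_i-x_j)=y_i/p_i-y_j/p_j$. Thus Eqs (17) and (18) show that every trajectory with limit $p^*$ enters some $\Omega_L$ at an integer time. The flow maps are diffeomorphisms, so it suffices to prove that each $\Omega_L$ is null.

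From now on, constants may depend on $L$ but not on $\varepsilon$. On $\Omega_L$, Eqs (9) and (16) show that $q'$, $\bar x'$ and $Y'$ are $O(\varepsilon)$.

**Step 2: the difference of two trajectories.** Take trajectories $\theta,\tilde\theta$ in $\Omega_L$. Compare them at equal times $t$, and use the clock $\tau$ of $\theta$. Unmarked quantities refer to $\theta$. Write

$$\xi=\tilde\theta-\theta=(\Delta W,\Delta q),\qquad \Delta\beta=\tilde\beta-\beta,\qquad \Delta h=\frac{\tilde g-g}{R},\qquad \mathcal D=-\langle\Delta\beta,\Delta h\rangle.$$

Convexity gives $\mathcal D\ge0$. The estimates below hold as long as $\|\xi\|\le5\varepsilon$.

Let $J$ be the derivative of $\beta$ with respect to $\theta$. By Eq (8),

$$\Delta\beta=J\xi+O(\|\xi\|^2),\qquad J\xi=\Delta W\bar x+YK^\top\Delta q.\tag{19}$$

The Lipschitz property of $\log\lambda_k$ gives $\tilde R/R=(\tilde\Lambda/\Lambda)(\pi/\tilde\pi)=1+O(\varepsilon)$. Only indices in $\mathcal I^+$ contribute to $\langle g,\mathbf e\rangle$, and for them $\lambda_k\le R$. Therefore

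$$\Delta h=O(\varepsilon),\qquad \langle\Delta h,\mathbf e\rangle=O(\|\xi\|).\tag{20}$$

Next, $\Delta h=-M\Delta\beta$, where $M\succeq0$ is $R^{-1}$ times the average of $\nabla^2\ell$ over the segment $[\beta,\tilde\beta]$. This segment lies in the convex set $\{\ell\le\ell^*+1\}$, and $\Lambda$ varies along it by a bounded factor. Lemma 2(4) gives $M\succeq cP$ and $a^\top Ma\le C\|a\|^2$ for $a\perp N$. Using Cauchy–Schwarz for $M$, we obtain

$$\|P\Delta\beta\|^2+\|(I-P)\Delta h\|^2\le C\mathcal D.\tag{21}$$

The exact equation for the difference is $\xi'=J^\top\Delta h+(\tilde J-J)^\top(h+\Delta h)$. By Eq (8), the quadratic Taylor term of $\langle\beta(\theta+\xi),h^*\rangle$ is

$$\gamma\big\langle\Delta W^\top\mathbf e,\ XA(p)K^\top\Delta q\big\rangle+O\big(\|Y^\top\mathbf e\|\|\Delta q\|^2\big).$$

Define the value gap $u=\Pi\Delta W^\top\mathbf e$ and the score gap $\delta=B\Delta q$. Then

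$$\begin{aligned}\Delta W'&=\Delta h\,\bar x^\top+\mathbf e\,\delta^\top+O(\varepsilon\|\xi\|),\\ \Delta q'&=KY^\top\Delta h+B^\top u+O(\varepsilon\|\xi\|).\end{aligned}\tag{22}$$

**Step 3: the score–value cancellation.** Since $\Pi\bar x=O(\varepsilon)$, Eqs (19), (20) and (22) give

$$u'=\delta+O(\varepsilon\|\xi\|),\qquad \big(\tfrac12\|\xi\|^2\big)'=-\mathcal D+2\langle u,\delta\rangle+O(\varepsilon\|\xi\|^2).$$

The form $Q_0=\|u\|^2-\frac12\|\xi\|^2$ plays the role of Eq (3). The mixed terms cancel, leaving

$$Q_0'=\mathcal D+O(\varepsilon\|\xi\|^2).\tag{23}$$

**Step 4: a strictly increasing form.** Put

$$w=\frac{\Delta W\bar x}{\|\bar x\|^2},\qquad r=\Delta q-KY^\top Pw,\qquad Q_1=\langle B^+u,r\rangle.$$

Since $\delta\perp x^*$, Eq (22) gives $w'=\Delta h+O(\varepsilon\|\xi\|)$. Hence

$$r'=B^\top u+KY^\top(I-P)\Delta h+O(\varepsilon\|\xi\|).$$

We have $\langle B^+u,B^\top u\rangle=\|u\|^2$. By Eq (21),

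$$Q_1'\ge\|u\|^2-C\|u\|\sqrt{\mathcal D}+\langle B^+\delta,r\rangle-C\varepsilon\|\xi\|^2.$$

To bound the third term, note that $B^+\delta$ is the projection of $\Delta q$ onto $(\ker B)^\perp$. If $a\in\ker B$, then within each head the numbers $\langle\kappa_i,a\rangle$ agree for $i\in S$. The $y_i$ sum to zero in each head and are $O(\varepsilon)$ outside $S$. Thus $YK^\top a=O(\varepsilon\|a\|)$, and Eq (19) gives

$$YK^\top B^+\delta=\Delta\beta-\|\bar x\|^2w+O(\varepsilon\|\xi\|).$$

Completing a square and using Eq (21), we find

$$\begin{aligned}\langle B^+\delta,r\rangle&=\|B^+\delta\|^2+\|\bar x\|^2\|Pw\|^2-\langle P\Delta\beta,Pw\rangle+O(\varepsilon\|\xi\|^2)\\&\ge-C\mathcal D-C\varepsilon\|\xi\|^2.\end{aligned}$$

So there is a constant $C_1$, independent of $\varepsilon$, with

$$|Q_1|\le C_1\|\xi\|^2,\qquad Q_1'\ge\tfrac12\|u\|^2-C_1\mathcal D-C\varepsilon\|\xi\|^2.$$

Set $Q=Q_0+Q_1/(4C_1)$. Together with Eq (23), this gives

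$$\|u\|^2-\tfrac34\|\xi\|^2\le Q\le\|u\|^2-\tfrac14\|\xi\|^2,\qquad Q'\ge\frac{\|u\|^2}{8C_1}-C\varepsilon\|\xi\|^2.$$

If $Q>0$, then $\|u\|\ge\|\xi\|/2$. We now fix $\varepsilon$ small enough that $Q>0$ implies $Q'\ge c\|\xi\|^2\ge cQ$.

**Step 5: conclusion.** Fix a unit vector $a$ in the range of $B$. Suppose two points of $\Omega_L$ differ by $\xi=(\alpha\,\mathbf e\,a^\top,0)$ with $0<|\alpha|<5\varepsilon$. Initially $\|u\|=\|\xi\|$, so $Q>0$.

The form $Q$ grows exponentially while $\|\xi\|\le5\varepsilon$. Since $Q\le\|\xi\|^2$ and $\tau\to\infty$, the norm $\|\xi\|$ must reach $5\varepsilon$. At the first such time, $\|u\|\ge5\varepsilon/2$. But the definition of $\Omega_L$ gives $\|u\|\le2\varepsilon$, a contradiction.

Every line parallel to $(\mathbf e\,a^\top,0)$ therefore meets $\Omega_L$ in a countable set. By Fubini's theorem, $\Omega_L$ is null. ∎

### Proof of Theorem 3

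By Theorem 1(a), $\ell$ has no minimizer. Let $\rho=\|W\|^2/2$. Then $\rho\asymp\log^2t$, and Eqs (12) and (18) give

$$\rho'=\langle\beta,h\rangle\sim\nu\gamma^2\tau,\qquad -\langle y_j,h\rangle\sim c_j\gamma^2\tau p_j\quad(j\notin S).\tag{24}$$

Here $c_j>0$ by hypothesis. Put $r_j=\kappa_{i(j)}-\kappa_j$. The $y_i$ sum to zero in each head, and $p_j\sim e^{-\langle r_j,q\rangle}$. Dividing $q'$ by $\rho'$ eliminates the loss:

$$\frac{dq}{d\rho}=\sum_{j\notin S}\Big(\frac{c_j}\nu+o(1)\Big)e^{-\langle r_j,q\rangle}r_j.$$

Let $\Phi(q)=\sum_{j\notin S}(c_j/\nu)e^{-\langle r_j,q\rangle}$. Pairing its gradient with $\hat q$ shows that $\Phi/\|\hat q\|\le\|\nabla\Phi\|\le C\Phi$. Hence $dq/d\rho=-\nabla\Phi+o(\|\nabla\Phi\|)$, and

$$\frac{d}{d\rho}\frac1\Phi\asymp1,\qquad \Big\|\frac{dq}{d\rho}\Big\|\le\big(\|\hat q\|+o(1)\big)\frac d{d\rho}\log\frac1\Phi.$$

The first relation gives $\Phi\asymp1/\rho$, which is the claimed rate. It also gives $\langle r_j,q\rangle\ge\log\rho-C$. The second gives $\|q\|\le(\|\hat q\|+o(1))\log\rho$.

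Every limit point of $q/\log\rho$ is thus feasible for the problem defining $\hat q$ and has norm at most $\|\hat q\|$. By uniqueness, it equals $\hat q$. Finally, $\log\rho\sim2\log\log t$. ∎

### Proof of Corollary 1

Let $i$ be the winner. Here $\nu=c_j=1$, and $\sum_ls_l$ is constant, so $s_i\to\infty$. Eq (24) gives

$$\frac{d}{d\rho}e^{-s_j}\sim e^{-s_i}\qquad(j\ne i).$$

Put $T=\int e^{-s_i}d\rho$, with the integral starting at a large time. If $T$ were bounded, all losing scores would be bounded below, contradicting the constancy of $\sum_ls_l$. Thus $T\to\infty$ and $e^{-s_j}\sim T$.

Constancy of the sum now gives $e^{s_i}\sim C_0T^{n-1}$ for some $C_0>0$. Therefore $d(C_0T^n)/d\rho\to n$, and

$$1/p_j\sim e^{s_i-s_j}\sim C_0T^n\sim n\rho\sim n\|\beta\|^2/2.\qquad∎$$

## B Proof of the result in Section 5

**Proof of Proposition 1.** The flow is $\dot v_i=\sigma(s_i)g$ and $\dot s_i=\sigma(s_i)(1-\sigma(s_i))\langle v_i,g\rangle$. Eliminating $g$ shows that

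$$s_i+e^{s_i}-\tfrac12\|v_i\|^2$$

is constant. This is the identity of Lu et al. (2021) with one background word of zero score and zero embedding.

In particular, each $s_i$ is bounded below. Apply Lemma 2 to $\beta-\beta^0$. We get $\dot R\le-cR^2$, so $F\to\infty$ and $\langle\beta,h^*\rangle\to\infty$.

Now $\frac d{dt}\langle v_i,h^*\rangle=\sigma(s_i)\langle g,h^*\rangle\ge0$. Divergence of $\langle\beta,h^*\rangle$ forces $\int\langle g,h^*\rangle\,dt=\infty$. Every gate is bounded away from zero, so every $\|v_i\|$ tends to infinity. The invariant then gives $s_i\to\infty$. ∎

## C The derivation of Lemma 2

**The non-separable part.** Summing the vectors that witness membership in $\mathcal I^+$ gives a vector $a^\circ$ with $\langle z_k,a^\circ\rangle>0$ on $\mathcal I^+$ and $\langle z_k,a^\circ\rangle=0$ on $\mathcal I^0$. In particular, Eq (4) is feasible.

Every nonzero $a\in N$ has $\langle z_k,a\rangle<0$ for some $k\in\mathcal I^0$. Otherwise, $a+Ta^\circ$ with large $T$ would place an index of $\mathcal I^0$ in $\mathcal I^+$. Thus $\ell_0$, which depends only on $P\beta$, is coercive on $N$.

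The Hessian of each logarithm in Eq (1) is the covariance of a random vector that equals $z_k$ with probability $\lambda_k/\mu_m$ and zero with probability $1/Z_m$. By Cauchy–Schwarz,

$$\sum_m\frac1{Z_m}\sum_{k\in\mathcal I_m}\lambda_k\langle z_k,a\rangle^2\le a^\top\nabla^2\ell\,a\le\sum_k\lambda_k\langle z_k,a\rangle^2.\tag{25}$$

The same bound shows that $\ell_0$ is strongly convex on bounded subsets of $N$. It therefore has a unique minimizer $\beta^0\in N$.

We have $\ell\ge\ell_0$, and $\ell(\beta^0+Ta^\circ)\to\ell_0(\beta^0)$ as $T\to\infty$. The inequality is strict when $\mathcal I^+\ne\emptyset$. Hence $\ell^*=\ell_0(\beta^0)$, and this infimum is attained exactly when $\mathcal I^+=\emptyset$.

Now take $\beta^0=0$ and fix a sublevel set of $\ell$. On it, $P\beta$ and all $Z_m$ are bounded. Thus $\lambda_k\asymp e^{-\langle z_k,\beta\rangle}$, and

$$\ell_0-\ell^*\asymp\|P\beta\|^2\asymp\|\nabla\ell_0\|^2.\tag{26}$$

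This proves the case $\mathcal I^+=\emptyset$. In the other case, item 4 follows from Eq (25), because $\lambda_k\ge c$ on $\mathcal I^0$.

**Items 1 and 3.** Write $\ell-\ell_0=\sum_m\mu_ml_m$, where $l_m\ge0$ is the difference of the $m$-th logarithms. Direct calculation gives $\Lambda=\sum_m\mu_m(1-e^{-l_m})$. The $l_m$ are bounded, so

$$\Lambda\le\ell-\ell_0\le\Lambda+C\Lambda^2.\tag{27}$$

In particular, $\Lambda\le R$. Item 3 follows, since $h^*\perp N$ and $\langle z_k,h^*\rangle\ge\gamma^2$ on $\mathcal I^+$. It implies $\Lambda\le\|g\|/\gamma$.

For $k\in\mathcal I^0\cap\mathcal I_m$, the coefficient $\lambda_k$ is $e^{-l_m}$ times its counterpart for $\ell_0$. Hence

$$\sum_{k\in\mathcal I^0}\lambda_kz_k=-\nabla\ell_0+O(\Lambda),\tag{28}$$

and so $\|\nabla\ell_0\|\le C\|g\|$. Eqs (26) and (27) now give $R-\Lambda\le C\|g\|^2$. Since $g$ is bounded, $R\le C\|g\|$.

**Item 2.** The sum in Eq (28) lies in $N$. Its inner product with $\beta$ is therefore $O(\|P\beta\|^2+\Lambda)=O(R)$. For $k\in\mathcal I^+$,

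$$\langle z_k,\beta\rangle=F-\log(\lambda_k/R)+O(1),\qquad 0<\lambda_k/R\le1.$$

Multiplying by $\lambda_k/R$ and summing gives $\langle\beta,h\rangle=\pi F+O(1)$.

The same formula gives $\langle z_k,\beta\rangle\ge F-C$ on $\mathcal I^+$. By the optimality conditions for Eq (4), $h^*$ is a convex combination of these $z_k$ plus a vector in $N$. Since $P\beta$ is bounded, $\langle\beta,h^*\rangle\ge F-C$. ∎
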